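# A Short Geometric Analysis of Affine Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sparse subspace clustering (ASSC) writes each data point as an affine combination of the others with least $\ell_1$ norm. Li, You and Vidal proved two main guarantees for it. First, its solutions are subspace-preserving when the subspaces are affinely independent. Second, at a relative interior point of a cluster, they are all subspace-preserving exactly when the subspace misses the convex hull of the remaining data. We give simpler, self-contained proofs of both theorems at full strength. We put the origin at the point being represented and replace all data outside its subspace by a single vector. The first theorem then follows by prescribing a linear map on a basis, and both directions of the second follow by rescaling one equation. The same argument handles boundary points and produces subspace-dense solutions.

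## I. Introduction

Data with several sources, such as the image trajectories of several moving objects, often lie near a union of low-dimensional subspaces. Subspace clustering asks which points share a subspace [1]. Sparse subspace clustering [2] expresses each point through the others and links it to the points that it uses.

**Affine Sparse Subspace Clustering.** Let the columns of $X=[x_1,\dots,x_N]$ lie in a union of affine subspaces $\mathcal A_1,\dots,\mathcal A_n$ of $\mathbb R^D$, of dimensions $d_1,\dots,d_n<D$. For each $j$, ASSC solves

$$\min_{c}\ \|c\|_1\quad\text{s.t.}\quad x_j=Xc,\quad c_j=0,\quad \mathbf 1^\top c=1. \tag{1}$$

A solution for $x_j\in\mathcal A_\ell$ is *subspace-preserving* if $c_i=0$ whenever $x_i\notin\mathcal A_\ell$. The $N$ solutions form the columns of a matrix $C$, and spectral clustering is run on the graph with weights $|C|+|C|^\top$.

The analysis of (1) by Li, You and Vidal [3] has two main theorems. One concerns the arrangement of the subspaces [3, Theorem IV.1], and the other concerns the position of $x_j$ in its cluster [3, Theorem IV.2].

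**Paper Contributions.** The guarantees studied here are due to [3]. Our contribution is to simplify their proofs.

- *Affinely independent subspaces.* A linear map fixes $\mathcal A_\ell$ and collapses all the other subspaces to an arbitrary point. Applying it to the constraint proves the first theorem, with no auxiliary lemma, case distinction or homogeneous embedding.
- *Interior and boundary points.* An optimal solution that uses outside data and a point violating the separation condition are two scalings of the same linear relation. This gives necessity and sufficiency together, with no use of duality or the face structure of polytopes.
- *Correct clustering.* The optimal solution constructed for an interior point is already subspace-dense, so density needs no separate argument.

**Paper Outline.** Section II fixes notation, and Section III reviews the earlier proofs. Section IV contains our analysis. Section V works through an example, and Section VI concludes.

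## II. Preliminaries on Affine Geometry

We write $\operatorname{aff}$ and $\operatorname{conv}$ for the affine and convex hulls. An affine subspace of dimension $d$ is the affine hull of $d+1$ points. If a set contains the origin, its affine hull equals its linear span. A point lies in the relative interior $\operatorname{relint}(\mathcal Q)$ if $\mathcal Q$ contains a neighborhood of it in $\operatorname{aff}(\mathcal Q)$.

**Definition 1 (Affine independence [3]).** The subspaces $\mathcal A_1,\dots,\mathcal A_n$ are *affinely independent* if

$$\dim\operatorname{aff}\Big(\bigcup_{\kappa=1}^n\mathcal A_\kappa\Big)=\sum_{\kappa=1}^n d_\kappa+n-1. \tag{2}$$

Fix $x_j\in\mathcal A_\ell$. Split the other indices into inside and outside ones,

$$\mathcal I=\{i\ne j: x_i\in\mathcal A_\ell\},\qquad \mathcal O=\{i: x_i\notin\mathcal A_\ell\},$$

and regard $c$ as indexed by $\mathcal I\cup\mathcal O$. Repeated columns are allowed. The convex hulls of the cluster and of the remaining data are

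$$\mathcal Q=\operatorname{conv}\{x_i: i\in\mathcal I\cup\{j\}\},\qquad \mathcal R=\operatorname{conv}\{x_i:i\in\mathcal O\}.$$

The *sampling assumption* is that $\operatorname{aff}\{x_i:i\in\mathcal I\}=\mathcal A_\ell$. It is made for every data point in [3, Section II]. It implies that $\mathcal I\neq\emptyset$, that $\operatorname{aff}(\mathcal Q)=\mathcal A_\ell$, and that (1) is feasible and hence has an optimal solution.

Since $\mathbf 1^\top c=1$, translating the whole configuration does not change (1). **We therefore take $x_j=0$.** Then $\mathcal A_\ell$ is a linear subspace, and $c$ is feasible exactly when its entries sum to $1$ and

$$\sum_{i\in\mathcal I}c_ix_i+\sum_{i\in\mathcal O}c_ix_i=0. \tag{3}$$

Equation (3) is homogeneous. Any nonzero nonnegative solution of it becomes feasible when *normalized*, that is, divided by the sum of its entries.

## III. Review of Existing Analyses of ASSC

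### A. Affinely Independent Subspaces

The proof in [3] introduces affinely disjoint pairs of subspaces. Four lemmas on dimensions and disjointness [3, Lemmas A.1, A.2, IV.1, IV.2] show that $\mathcal A_\ell$ is affinely disjoint from the affine hull of the other subspaces. A contradiction is then derived in each of two cases, according to whether the outside coefficients sum to zero.

The shortest earlier route we know is that of You, Li, Robinson and Vidal [4], which also covers other regularizers. They embed the subspaces in $\mathbb R^{D+1}$ and compute the dimensions of the embedded spans. They then show that (2) is equivalent to linear independence of these spans, and invoke a recovery theorem for linear subspaces [5].

Our proof also counts dimensions, and it ends with the deletion of outside coefficients that goes back to [2]. The collapsing map replaces the embedding, the two transfer lemmas and the appeal to the linear theorem.

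### B. Relative Interior Points

The only earlier proof of the interior point theorem that we know is the one in [3]. It finds a nonnegative solution by expanding $x_j$ in the extreme points of $\mathcal Q$, and treats the two directions separately. For necessity, it adjoins an intersection point to the cluster and applies a lemma on strictly positive convex combinations [3, Lemma A.3]. That lemma is proved by prolonging one segment for each data point and averaging the resulting expansions. We need neither the extreme points, the enlarged cluster nor the averaging.

Exact recovery conditions for linear subspaces have since been given through dual certificates [6] and a nullspace property [7]. We do not use them.

Three of our ingredients are borrowed. The fact that the $\ell_1$ norm is minimal on nonnegative feasible vectors is the key observation of [3]; see also [8]. The translation to $x_j=0$ appears in the appendix of [3], where it is used to study a solver. Obtaining a strictly positive relation by cancelling the sum of the vectors is a standard device in the theory of positive linear dependence [9].

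## IV. A Short Geometric Analysis for ASSC

### A. Analysis Based on the Arrangement of the Subspaces

**Theorem IV.1 (Recovery under affine independence).** *If $\mathcal A_1,\dots,\mathcal A_n$ are affinely independent, then all optimal solutions of (1) are subspace-preserving.*

*Proof.* Choose a basis of $\mathcal A_\ell$ and, for each $\kappa\ne\ell$, a set of $d_\kappa+1$ points with affine hull $\mathcal A_\kappa$. These $\sum_\kappa d_\kappa+n-1$ vectors span the linear space $\operatorname{aff}(\bigcup_\kappa\mathcal A_\kappa)$, so by (2) they form a basis of it.

Given any $v\in\mathbb R^D$, take the linear map on this space that fixes the first $d_\ell$ basis vectors and sends the rest to $v$. It fixes $\mathcal A_\ell$ pointwise. Since it preserves affine combinations, it sends every other $\mathcal A_\kappa$ to the single point $v$. Applying it to (3), for an optimal $c$, gives

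$$\sum_{i\in\mathcal I}c_ix_i+\Big(\sum_{i\in\mathcal O}c_i\Big)v=0. \tag{4}$$

As $v$ is arbitrary, both sums in (4) vanish. Hence $c$ stays feasible when its entries in $\mathcal O$ are set to zero. This lowers its norm by $\sum_{i\in\mathcal O}|c_i|$, so those entries were already zero. ∎

This proves [3, Theorem IV.1]. That statement also includes the sampling assumption, which is needed only to ensure that a solution exists.

### B. Analysis Based on the Position of the Data Point

We again replace the outside data by one vector $v$, this time their weighted average.

**Definition 2 (Shadow).** The *shadow* $\mathcal S$ of $x_j=0$ is the set of vectors $v$ that the inside points can cancel with nonnegative weights:

$$\sum_{i\in\mathcal I}a_ix_i+v=0\quad\text{for some } a_i\ge 0. \tag{5}$$

Geometrically, $\mathcal S$ is swept out by continuing the rays from $\mathcal Q$ through $x_j$ beyond $x_j$. It is the reflection of the tangent cone of $\mathcal Q$ at $x_j$. By (5), $\mathcal S\subseteq\operatorname{aff}(\mathcal Q)\subseteq\mathcal A_\ell$.

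**Lemma IV.1.** *Suppose that (1) has a nonnegative feasible vector. Then all optimal solutions are subspace-preserving if and only if $\mathcal S\cap\mathcal R=\emptyset$.*

*Proof.* A feasible $c$ satisfies $\|c\|_1\ge\mathbf 1^\top c=1$, with equality exactly when $c\geq0$. So the optimal solutions are the nonnegative feasible vectors.

Consider the nonnegative solutions of (3) with a nonzero entry in $\mathcal O$. Scaled so that all entries sum to $1$, they are exactly the optimal solutions that are not subspace-preserving. Scaled so that the entries in $\mathcal O$ sum to $1$, they are exactly the ways of choosing a convex combination $v=\sum_{i\in\mathcal O}c_ix_i$ and cancelling it as in (5). Thus such an optimal solution exists if and only if some $v\in\mathcal R$ lies in $\mathcal S$. ∎

#### 1) Relative interior points

**Theorem IV.2 (Recovery for interior points).** *Let $x_j\in\operatorname{relint}(\mathcal Q)$ and $\mathcal I\ne\emptyset$. Then all optimal solutions of (1) are subspace-preserving if and only if $\operatorname{aff}(\mathcal Q)\cap\mathcal R=\emptyset$. Under the sampling assumption, this condition is $\mathcal A_\ell\cap\mathcal R=\emptyset$.*

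*Proof.* If $v\in\operatorname{aff}(\mathcal Q)$, then $-\varepsilon v\in\mathcal Q$ for some $\varepsilon>0$. Writing this point as a convex combination of the cluster and dividing by $\varepsilon$ gives (5), since $x_j=0$ contributes nothing. Hence $\mathcal S=\operatorname{aff}(\mathcal Q)$.

In particular, (5) holds for $v=\sum_{i\in\mathcal I}x_i$, so

$$\sum_{i\in\mathcal I}(1+a_i)x_i=0\quad\text{with all } a_i\ge0. \tag{6}$$

Normalizing (6) gives a nonnegative feasible vector, and Lemma IV.1 applies. ∎

This proves both directions of [3, Theorem IV.2]. Since $\operatorname{aff}(\mathcal Q)\subseteq\mathcal A_\ell$, the condition $\mathcal A_\ell\cap\mathcal R=\emptyset$ remains sufficient even if the inside points do not span $\mathcal A_\ell$. Section V shows that it can then fail to be necessary.

#### 2) Boundary points

The lemma applies equally to boundary points that are not extreme.

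**Theorem IV.3 (Recovery for all non-extreme points).** *Suppose that $x_j$ is not an extreme point of $\mathcal Q$. Then all optimal solutions of (1) are subspace-preserving if and only if $\mathcal S\cap\mathcal R=\emptyset$. In particular, $\mathcal A_\ell\cap\mathcal R=\emptyset$ is sufficient.*

*Proof.* Since $0$ is not extreme, $\mathcal Q$ contains $p$ and $-p$ for some $p\ne0$. Write both as convex combinations of the cluster, add them, and omit the term in $x_j=0$. The result is a nonnegative solution of (3), which is nonzero because $p\neq 0$. Normalize it and apply Lemma IV.1. The last claim follows from $\mathcal S\subseteq\mathcal A_\ell$. ∎

The last claim gives [3, Theorem IV.3]. The exact condition is an alternative to the test in [3, Corollaries IV.1 and IV.2], and does not require finding the smallest face of $\mathcal Q$ that contains $x_j$.

### C. Connectivity and Correct Clustering

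A solution is *subspace-dense* if it vanishes on $\mathcal O$ and is nonzero at every index of $\mathcal I$. The next two statements recover [3, Theorem IV.5] and [3, Corollary IV.6].

**Corollary IV.1 (Subspace-dense solutions).** *If $x_j\in\operatorname{relint}(\mathcal Q)$ and $\mathcal I\ne\emptyset$, then (1) has a subspace-dense optimal solution.*

*Proof.* The normalization of (6) is positive on $\mathcal I$ and zero on $\mathcal O$. Its norm is $1$, the least possible value. ∎

**Corollary IV.2 (Correct clustering).** *Suppose that the subspaces are affinely independent, that the sampling assumption holds at every data point, and that each cluster has a data point in the relative interior of its convex hull. Then the optimal solutions can be chosen so that the connected components of the affinity graph are exactly the clusters.*

*Proof.* Choose a subspace-dense optimal solution for one interior point of each cluster, and any optimal solution for every other point. By Theorem IV.1, no edge joins two clusters. Within each cluster, the chosen point is adjacent to all the others. ∎

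The kernel of a graph Laplacian is spanned by the indicator vectors of the connected components [10, Proposition 2]. Spectral clustering on this graph therefore recovers the clusters.

## V. An Illustration in $\mathbb R^3$

Let $\mathcal A_1=\operatorname{span}\{e_1,e_2\}$ and $x_j=0$. Take the two outside points $te_2\pm e_3$, where $t\in\mathbb R$. The segment $\mathcal R$ crosses $\mathcal A_1$ at $te_2$. The table applies Section IV to three choices of inside points.

| Inside points | Position of $x_j$ in $\mathcal Q$ | Shadow $\mathcal S$ | All optimal solutions are subspace-preserving |
|---|---|---|---|
| $\pm e_1,\ \pm e_2$ | interior of a square | $\mathcal A_1$ | for no $t$ |
| $\pm e_1,\ e_2$ | edge of a triangle | $\{\alpha e_1+\beta e_2:\beta\le0\}$ | exactly for $t>0$ |
| $\pm e_1$ | interior of a segment | $\operatorname{span}\{e_1\}$ | exactly for $t\ne0$ |

These conclusions can be checked directly. In a nonnegative solution of (3), the third coordinate forces the outside points to have a common weight $b$. The second coordinate gives $2bt+a_+-a_-=0$, where $a_\pm$ is the weight of $\pm e_2$, taken as zero if that point is absent. So $b>0$ is possible for every $t$ in the first row, for $t\le0$ in the second, and for $t=0$ in the third.

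The last row also shows that, without the sampling assumption, $\operatorname{aff}(\mathcal Q)$ cannot be replaced by $\mathcal A_\ell$ in Theorem IV.2.

## VI. Conclusion

We have derived both main theorems of Li, You and Vidal from the single relation (3). Under affine independence, the outside data can be collapsed to an arbitrary point, which shows that their coefficients can be deleted. At a non-extreme point, they can be replaced by their weighted average, and recovery fails exactly when the cluster can cancel such an average. The proofs use only elementary facts about bases and the definitions of the convex notions involved.
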